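# A short proof of strong convergence for projection extragradient algorithms for nonmonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Thanh, Tuyen and Chen proved that their adaptive projection extragradient algorithm converges strongly to a solution of an equilibrium problem in a real Hilbert space. They assume that the Minty problem is solvable and that the bifunction is continuous, of Lipschitz type, and convex in its second variable with subgradients bounded on bounded sets. We give a short, self-contained proof of this theorem. Three substitutions in one inequality show that the iterates converge, and one further estimate shows that the limit is a solution. The argument also shows that continuity can be deleted from the hypotheses. For variational inequalities, Lipschitz continuity of the operator can be weakened to continuity and boundedness on bounded sets. We also treat their fixed step algorithm, for relaxation parameters at most one, and their linesearch algorithm, with strong–weak continuity in place of the Lipschitz-type condition.

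**Keywords** Nonmonotone equilibrium problem · Minty solution · Haugazeau's method · Adaptive step size · Strong convergence

**Mathematics Subject Classification** 90C33 · 47J25 · 65K15

## 1 Introduction

Throughout, $\Omega$ is a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and $f:\Omega\times\Omega\to\mathbb R$ satisfies $f(x,x)=0$. The equilibrium problem [3] and its Minty counterpart ask for a point of, respectively,
$$S_E=\{x\in\Omega: f(x,y)\ge0\ \ \forall y\in\Omega\},\qquad S_M=\{x\in\Omega: f(y,x)\le0\ \ \forall y\in\Omega\}.$$
The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality for a mapping $F:\Omega\to\mathbb H$.

Extragradient methods for this problem were first analysed under generalized monotonicity; see [11]. Later work replaced monotonicity by the condition $S_M\ne\emptyset$, both for variational inequalities [4, 16] and for equilibrium problems [7, 12]. These later methods generate a half-space containing $S_M$ at each iteration, and their projections involve all the half-spaces generated so far. Building on [8, 13, 15], among others, Dinh, Thanh, Tuyen and Chen [9] use only the half-space farthest from the current iterate. They obtain strong convergence by adding a step of the type introduced by Haugazeau [10] and developed in [2, 5].

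Their main result, Theorem 1 of [9], concerns an adaptive step size, and its proof has two long parts. The first follows the usual route for Haugazeau-type methods, also taken in [1, Proposition 2.1] and [6, Theorem 4.5]. Every weak cluster point is identified with the projection of the initial point onto a limit set. Weak convergence of the whole sequence is deduced and then upgraded to strong convergence. The second part derives a perturbed Fejér inequality for the distance to the limit and extracts from it that the proximal residual vanishes.

We shorten both parts and obtain two extensions.

- **Convergence of the iterates.** The standard inequality that controls consecutive iterates is applied to one arbitrary weak cluster point. This gives norm convergence of the whole sequence at once, so the identification, uniqueness and upgrading steps disappear.
- **The limit is a solution.** The limit lies in every half-space generated. Together with the step size test and the proximal inequality, both also used in [9], this gives $D^2\le aD^2$, where $D$ is the upper limit of the residuals and $a<1$. No Fejér-type inequality is needed.
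- **Weaker hypotheses.** Continuity of $f$ is redundant given the other hypotheses of the theorem. For variational inequalities with $S_M\neq\emptyset$, it suffices that $F$ be continuous and bounded on bounded sets.

The proof of the main theorem consists of Lemmas 1 and 2 and the three statements that follow Theorem 1. It uses no result of [9] and no abstract convergence principle. The background needed is the characterization of projections, weak sequential compactness of bounded sets, and the weak lower semicontinuity of closed convex functions.

Section 2 contains all the proofs, Section 3 gives three examples concerning the hypotheses, and Section 4 concludes.

## 2 Main results

We write $d(x,K)$ for the distance from $x$ to $K$. The projection onto a nonempty closed convex set $K$ satisfies
$$\langle z-P_K(x),\,x-P_K(x)\rangle\le0,\quad\text{and hence}\quad \|z-P_K(x)\|\le\|z-x\|,\qquad z\in K.\tag{1}$$

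For $x,y\in\Omega$, let $\partial_2f(x,y)$ be a prescribed set of vectors $w$ such that
$$f(x,z)\ge f(x,y)+\langle w,z-y\rangle\qquad\forall z\in\Omega.$$
The hypotheses of [9] are as follows.

- **(A1)** $f$ is continuous on $\Omega\times\Omega$.
- **(A2)** Each $f(x,\cdot)$ is convex, each $\partial_2f(x,y)$ is nonempty, and $\partial_2f$ is bounded on bounded subsets of $\Omega\times\Omega$.
- **(A3)** There are $L_1,L_2>0$ such that, for all $x,y,z\in\Omega$,
$$f(x,z)-f(x,y)-f(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2.$$

**Remark 1** In [9], $\partial_2f(x,y)$ is the set of all such vectors $w$. We allow subsets as well, because the full set is unbounded wherever $\Omega$ has a nonzero normal vector. For a variational inequality we take $\partial_2f(x,y)=\{F(x)\}$.

Under (A2), $f(x,\cdot)$ is a supremum of continuous affine functions on $\Omega$. Hence, for $x\in\Omega$ and $\gamma>0$, there is a unique point
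$$p_\gamma(x)=\arg\min\{\gamma f(x,y)+\tfrac12\|y-x\|^2:y\in\Omega\}.$$
Our first lemma is standard.

**Lemma 1** *Assume (A2).*

(a) *For $x,z\in\Omega$ and $y=p_\gamma(x)$,*
$$\langle x-y,z-y\rangle\le\gamma\,[f(x,z)-f(x,y)],\tag{2}$$
$$\|y-x\|^2\le-\gamma f(x,y).\tag{3}$$

(b) *For each bounded $B\subset\Omega$ there is $M$ such that, for all $x\in B$, $z\in\Omega$ and $\gamma>0$,*
$$f(x,z)\ge-M\|z-x\|,\qquad \|p_\gamma(x)-x\|\le\gamma M.\tag{4}$$

*Proof* For $0<t\le1$, compare the minimizer $y$ with $y+t(z-y)$. By convexity,
$$0\le\gamma t\,[f(x,z)-f(x,y)]+t\langle y-x,z-y\rangle+\tfrac{t^2}2\|z-y\|^2.$$
Dividing by $t$ and letting $t\to0$ gives (2), and $z=x$ gives (3). If $M$ bounds $\partial_2f(x,x)$ for $x\in B$, the subgradient inequality gives the first part of (4). The second part then follows from (3). $\square$

The algorithms of [9] start from $x^0=x^g\in\Omega$ and share the following step. They differ only in the choice of the point $z^k\in\Omega$.

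**Projection step at $z^k$.** Select $w^k\in\partial_2f(z^k,x^k)$ and put
$$\Upsilon_k=\{x\in\mathbb H: f(z^k,x^k)+\langle w^k,x-x^k\rangle\le0\}.$$
Choose $t_k\in\arg\max_{0\le j\le k}d(x^k,\Upsilon_j)$, and set
$$\begin{aligned}
\Omega_k&=\Omega\cap\Upsilon_{t_k}, & u^k&=P_{\Omega_k}(x^k),\\
\Pi_k&=\{x:\|x-u^k\|\le\|x-x^k\|\},\quad & \Sigma_k&=\{x:\langle x-x^k,x^g-x^k\rangle\le0\},\\
\Psi_k&=\Pi_k\cap\Sigma_k\cap\Omega, & x^{k+1}&=P_{\Psi_k}(x^g).
\end{aligned}$$

**Lemma 2** *Assume (A2) and $S_M\neq\emptyset$. For any choice of the points $z^k\in\Omega$, the projection steps are well defined, and $\{x^k\}$ and $\{u^k\}$ converge strongly to a common point $x^*\in\Omega$. If $\{z^k\}$ is bounded, then*
$$\limsup_{k\to\infty}f(z^k,x^k)\le0.\tag{5}$$

*Proof* Put $C_k=\Omega\cap\Upsilon_0\cap\dots\cap\Upsilon_k$. It contains every $p\in S_M$, because
$$f(z^j,x^j)+\langle w^j,p-x^j\rangle\le f(z^j,p)\le0.$$
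By (1), $\Omega_k\subset\Pi_k$ and $\Psi_k\subset\Sigma_{k+1}$. Since $C_k\subset\Omega_k$ and $\Sigma_0=\mathbb H$, induction gives $C_k\subset\Psi_k$. In particular, no projection is taken onto an empty set.

With $r_k=\|x^k-x^g\|$, the definition of $\Sigma_k$ can be rewritten as
$$\|z-x^k\|^2\le\|z-x^g\|^2-r_k^2\qquad\text{for }z\in\Sigma_k.\tag{6}$$
We substitute three points in (6).

First, $z\in S_M$ shows that $\{r_k\}$ is bounded.

Second, $z=x^{k+1}$ shows that $r_k$ increases to a limit $r$ and that $\|x^{k+1}-x^k\|\to0$. Since $x^{k+1}\in\Pi_k$, for each fixed $j$ and all $k\ge j$ we get
$$d(x^k,\Upsilon_j)\le d(x^k,\Upsilon_{t_k})\le\|u^k-x^k\|\le2\|x^{k+1}-x^k\|\to0.$$

Third, let $x^*\in\Omega$ be any weak cluster point of $\{x^k\}$. The functions $d(\cdot,\Upsilon_j)$ and $\|\cdot-x^g\|$ are weakly lower semicontinuous, so $x^*$ lies in every $\Upsilon_j$ and $\|x^*-x^g\|\le r$. Thus $x^*\in C_k\subset\Sigma_k$ for every $k$, and (6) gives
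$$\|x^*-x^k\|^2\le r^2-r_k^2\to0.$$
Hence $x^k\to x^*$, and so $u^k\to x^*$.

Finally, $x^*\in\Upsilon_k$ means that $f(z^k,x^k)\le\langle w^k,x^k-x^*\rangle$. If $\{z^k\}$ is bounded, so is $\{w^k\}$ by (A2), and (5) follows. $\square$

We now state the adaptive method. The algorithms keep the numbers they have in [9].

**Algorithm 1.**

*Initialization.* Take $x^{-1},\ x^0=x^g,\ y^0\in\Omega$ and $\gamma_{-1}>0$. Take $\theta_k,\xi_k\ge\alpha>0$ with $\theta_k+\xi_k\le a<1$, and a positive nonincreasing sequence $\delta_k\to0$ with $\delta_0<\gamma_{-1}$.

*Iteration $k\ge0$.* Obtain $x^{k+1}$ by the projection step at $z^k=y^k$. If
$$\gamma_{k-1}\big[f(x^{k-1},x^k)-f(x^{k-1},y^k)-f(y^k,x^k)\big]\le\theta_k\|x^{k-1}-y^k\|^2+\xi_k\|y^k-x^k\|^2,\tag{7}$$
put $\gamma_k=\gamma_{k-1}$, and otherwise put $\gamma_k=\delta_k$. Compute $y^{k+1}=p_{\gamma_k}(x^k)$, and stop if $y^{k+1}=x^k$.

By (2), $p_\gamma(x)=x$ implies $x\in S_E$. Each algorithm in this paper therefore stops only at a solution, and from now on we consider infinite runs.

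**Theorem 1** ([9, Theorem 1]) *Assume (A1)–(A3) and $S_M\ne\emptyset$. Then the sequence $\{x^k\}$ of Algorithm 1 converges strongly to a point of $S_E$.*

*Proof* By Lemma 2, $x^k\to x^*\in\Omega$. Let $M$ be as in (4) for the bounded set $\{x^k\}$. Put $d_k=\|y^k-x^{k-1}\|$ and $s_k=\|x^k-x^{k-1}\|$, so that $s_k\to0$.

*Statement 1. For all large $k$, (7) holds and $\gamma_k$ equals a constant $\gamma>0$.*

Let $L=\max\{L_1,L_2\}$. By (A3), (7) holds whenever $\gamma_{k-1}\le\alpha/L$. A failure of (7) at an index with $\delta_k\le\alpha/L$ is therefore the last failure. Since $\delta_k\to0$, there are only finitely many failures.

*Statement 2. $d_k\to0$.*

By (4), $D=\limsup d_k\le\gamma M$. So $\{y^k\}$ is bounded, and (5) applies. For large $k$, we use (3), (7) and (4) in turn:
$$\begin{aligned}
d_k^2&\le-\gamma f(x^{k-1},y^k)\\
&\le\theta_kd_k^2+\xi_k\|y^k-x^k\|^2+\gamma f(y^k,x^k)-\gamma f(x^{k-1},x^k)\\
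&\le a(d_k+s_k)^2+\gamma f(y^k,x^k)+\gamma Ms_k.
\end{aligned}$$
Taking upper limits gives $D^2\le aD^2$, so $D=0$.

*Statement 3. $x^*\in S_E$.*

We now have $y^k\to x^*$. Put $x=x^{k-1}$ and $y=y^k$ in (2), and let $k\to\infty$. By (A1), $f(x^*,z)\ge0$ for every $z\in\Omega$. $\square$

This completes the proof of the main theorem. It used (A1) only in Statement 3 and (A3) only in Statement 1, which leads to the two extensions.

**Proposition 1** *Theorem 1 remains true without (A1).*

*Proof* Fix $z\in\Omega$. By (2) and (4), for large $k$,
$$\gamma f(x^{k-1},z)\ge-d_k\|z-y^k\|-\gamma Md_k.$$
Statement 2 therefore gives $\liminf f(x^k,z)\ge0$. Take $v^k\in\partial_2f(x^k,x^*)$. This sequence is bounded, and $f(x^k,x^*)\le\langle v^k,x^*-x^k\rangle$. By (A3),
$$f(x^k,z)\le\langle v^k,x^*-x^k\rangle+f(x^*,z)+L_1\|x^k-x^*\|^2+L_2\|z-x^*\|^2.$$
Hence $f(x^*,z)\ge-L_2\|z-x^*\|^2$ for all $z\in\Omega$. Applying this at $x^*+t(z-x^*)$ with $0<t\le1$, convexity gives
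$$f(x^*,z)\ge-tL_2\|z-x^*\|^2.$$
Let $t\to0$. $\square$

For $f(x,y)=\langle F(x),y-x\rangle$, Algorithm 1 is Algorithm 2 of [9], and the bracket in (7) equals $\langle F(x^{k-1})-F(y^k),x^k-y^k\rangle$. The next result contains [9, Corollary 1], where $F$ is Lipschitz continuous. Adaptive step sizes for non-Lipschitz operators are also studied, for a different method, in [14].

**Corollary 1** *Let $F:\Omega\to\mathbb H$ be continuous and bounded on bounded sets, let $f(x,y)=\langle F(x),y-x\rangle$, and assume $S_M\ne\emptyset$. Then the sequence $\{x^k\}$ of Algorithm 1 converges strongly to a point of $S_E$.*

*Proof* Conditions (A1) and (A2) hold. If (7) fails only finitely often, Statements 2 and 3 apply unchanged.

Otherwise $\gamma_k\to0$. Lemma 2 gives $x^k\to x^*$, and (4) gives $y^k\to x^*$. At an index $k\ge1$ where (7) fails,
$$\gamma_{k-1}\|F(x^{k-1})-F(y^k)\|\,\|x^k-y^k\|>\alpha\big(d_k^2+\|x^k-y^k\|^2\big)\ge2\alpha d_k\|x^k-y^k\|.$$
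The strict inequality forces $x^k\neq y^k$. Along these indices, therefore,
$$\frac{d_k}{\gamma_{k-1}}\le\frac{\|F(x^{k-1})-F(y^k)\|}{2\alpha}\to0.$$
Write (2) for $x=x^{k-1}$ and $y=y^k$, divide by $\gamma_{k-1}$, and pass to the limit along these indices. This gives $f(x^*,z)\ge0$ for all $z\in\Omega$. $\square$

The same two lemmas handle the remaining algorithms of [9]. In both, one fixes $\gamma_k\in[\alpha,\beta]\subset(0,\infty)$, computes $y^k=p_{\gamma_k}(x^k)$, and stops if $y^k=x^k$. Otherwise one performs the projection step at
$$z^k=(1-\lambda_k)x^k+\lambda_ky^k,$$
where $\lambda_k$ is chosen as follows.

**Algorithm 3.** Take $\lambda_k=\lambda\in(0,1]$, where $\beta(L_1\lambda^2+L_2)<1$.

**Algorithm 4.** Fix $\mu\in(0,1)$ and a sequence $\{\eta_m\}_{m\ge0}\subset(0,1)$ strictly decreasing to $0$. Write $z^{k,m}=(1-\eta_m)x^k+\eta_my^k$. Take $\lambda_k=\eta_{m_k}$, where $m_k$ is the least $m\geq 0$ such that
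$$f(z^{k,m},x^k)-f(z^{k,m},y^k)\ge\frac{\mu}{\gamma_k}\|y^k-x^k\|^2.\tag{8}$$

**Remark 2** Each of the two parameter ranges given for Algorithm 3 in [9], with $\mu\in(0,1)$, implies $\beta(L_1\lambda^2+L_2)<1$. The restriction $\lambda\le1$ is not stated there, but it is used in the proof, and Example 3 shows that it cannot be omitted. Algorithm 4 is printed in [9] with $\Omega_k$ in place of $\Pi_k$ in the definition of $\Psi_k$. Since $C_k\subset\Omega_k\subset\Pi_k$, the proof of Lemma 2 covers that version too.

For Algorithm 4 we use the strong–weak continuity condition of [9], which implies (A1).

- **(A1′)** If $x^k\to x$ strongly and $y^k\rightharpoonup y$ weakly in $\Omega$, then $f(x^k,y^k)\to f(x,y)$.

**Theorem 2** (cf. [9, Theorems 2 and 3]) *Assume (A2) and $S_M\ne\emptyset$. Then $\{x^k\}$ and $\{u^k\}$ converge strongly to a point of $S_E$*

(i) *for Algorithm 3, if (A1) and (A3) hold;*

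(ii) *for Algorithm 4, if (A1′) holds.*

*Proof* Put $e_k=\|y^k-x^k\|$. The linesearch in (ii) terminates, because as $m\to\infty$ the left side of (8) tends to $-f(x^k,y^k)\ge e_k^2/\gamma_k>0$.

By Lemma 2, $x^k$ and $u^k$ converge to some $x^*\in\Omega$. By (4), $\{y^k\}$ and $\{z^k\}$ are bounded. It suffices to prove $e_k\to0$, since then (2), (A1) and $\gamma_k\ge\alpha$ give $x^*\in S_E$, as in Statement 3.

In both cases there is $c>0$ with
$$f(z^k,x^k)-f(z^k,y^k)\ge ce_k^2.$$
In (i), apply (A3) to the triple $(z^k,x^k,y^k)$ and use (3), obtaining $c=1/\beta-L_1\lambda^2-L_2$. In (ii), (8) gives $c=\mu/\beta$. Convexity gives $0\le(1-\lambda_k)f(z^k,x^k)+\lambda_kf(z^k,y^k)$, and so
$$f(z^k,x^k)\ge c\lambda_ke_k^2.$$
By (5), $\lambda_ke_k^2\to0$. This proves (i).

In (ii), suppose that $e_k\ge\varepsilon>0$ along a subsequence. We may assume that $y^k\rightharpoonup\bar y\in\Omega$ along it. Then $\lambda_k\to0$, so $m_k\to\infty$, and the last rejected point $\tilde z^k=z^{k,m_k-1}$ tends to $x^*$. Its rejection and (3) give
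$$f(\tilde z^k,x^k)-f(\tilde z^k,y^k)<-\mu f(x^k,y^k).$$
By (A1′), $-f(x^*,\bar y)\le-\mu f(x^*,\bar y)$. This is impossible, since $\mu<1$ and (3) gives $-f(x^*,\bar y)\ge\varepsilon^2/\beta>0$. $\square$

## 3 Examples

In all three examples, $\mathbb H=\Omega=\mathbb R$.

**Example 1** Let $\chi$ be the function equal to $1$ on the rationals and $0$ elsewhere, and put
$$f(x,y)=x(y-x)+\chi(x)(y-x)^2.$$
Condition (A2) holds, and (A3) holds with $L_1=L_2=5/2$. Also $f(y,0)=(\chi(y)-1)y^2\le0$, so $0\in S_M$. Proposition 1 applies, although $f$ is discontinuous at every point off the diagonal.

**Example 2** The mapping $F(x)=x^{1/3}(2+\sin x)$ is continuous, and $yF(y)\ge0$ shows that $0\in S_M$. Corollary 1 applies, although $F$ is not monotone and is not Lipschitz continuous near the solution $0$.

**Example 3** Let $f(x,y)=(y^2-x^2)/2$, so that $S_E=S_M=\{0\}$. Conditions (A1)–(A3) hold with any positive constants. Take $L_1=1/64$, $L_2=1/4$, $\mu=1/2$, $\gamma_k=\beta=1$ and $\lambda=4$. These values satisfy the conditions printed in [9], namely
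$$\beta<\frac{1-\mu}{L_2},\qquad \lambda\le\sqrt{\frac{1-\mu-\beta L_2}{\beta L_1}}.$$
From $x^0=1$, Algorithm 3 gives $y^0=1/2$, $z^0=-1$ and $\Upsilon_0=(-\infty,1]$. Hence $u^0=x^1=1$, and the iteration stays at $1\notin S_E$ forever. Theorem 2(i) would thus be false without the restriction $\lambda\le1$.

## 4 Conclusion

The main theorem of [9] splits into two independent facts. Under (A2) and $S_M\ne\emptyset$, the projection step makes the iterates converge strongly to a point lying in all the half-spaces, whichever points generate them. The step size rule serves only to make that limit a solution, and for Algorithm 1 one estimate suffices. The same separation removes (A1) from the theorem and covers variational inequalities whose operator is continuous and bounded on bounded sets.
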